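# A Short Convergence Proof for Heuristic Search Value Iteration on POMDPs with Reachability Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

HSVI-RP is a trial-based algorithm that bounds the maximal probability of reaching a target in a partially observable Markov decision process (POMDP). Ho et al. [2024] state that its lower bound converges to the optimum whenever a finite-memory optimal policy exists. We give a short convergence proof, made of one counting argument and one induction, that needs no assumption on optimal policies. The original proof takes for granted that beliefs selected infinitely often are expanded. We show that the algorithm's stopping test can violate this, and that the theorem as printed is false. Our proof gives the claimed limit on every run where that step is valid. After a one-line change to the test, it gives the limit for every finite POMDP.

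## 1 Introduction

A POMDP describes an agent that controls a stochastic system without seeing its state. The Maximal Reachability Probability Problem (MRPP) asks for the largest probability with which the agent can eventually enter a target set. No algorithm approximates this value to a prescribed accuracy on all POMDPs [Madani et al., 2003], but lower bounds can still converge to it.

Ho et al. [2024] designed HSVI-RP for this problem, and their Theorem 1 asserts such convergence. Their argument has three stages. First, all beliefs within $d$ steps are expanded. Second, asynchronous backups reach a fixed point on the resulting finite belief MDP. Third, a finite-memory hypothesis supplies a $d$ for which this MDP has the optimal value.

This paper dispenses with the finite MDPs, their fixed points and the hypothesis. The lower bounds increase to a limit, which satisfies the Bellman inequality wherever backups recur forever. Any nonnegative function satisfying that inequality dominates every finite-horizon value, and hence the optimal value.

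We cannot prove the statement exactly as printed, because it is false. A trial may select a belief and stop there without expanding it, and this can happen on every visit.

Our contributions are (i) a short, self-contained convergence proof without the finite-memory hypothesis, (ii) examples showing that each half of the published stopping test can prevent convergence, and (iii) a corrected test under which convergence always holds.

**Related Work.** HSVI-RP descends from HSVI2 [Smith and Simmons, 2005], whose analysis uses discounting. Horák et al. [2018] adapt HSVI2 to undiscounted problems with positive costs. The only earlier convergence argument for HSVI-RP that we know is that of Ho et al. [2024]. We take from it the observation that a growing exploration bonus forces neglected choices.

Our other ingredients are classical. Lemma 1 is a local form of the fact that the value of a positive dynamic program is its least nonnegative supersolution [Blackwell, 1967]. Restricting attention to states visited infinitely often is standard for real-time dynamic programming [Barto et al., 1995; Brázdil et al., 2014]. Grover et al. [2022] obtain converging lower bounds on uncountable MDPs, with fair sampling among their assumptions. Fijalkow et al. [2026] obtain two-sided convergence for posterior-deterministic POMDPs by a different algorithm. Our proofs invoke none of these results.

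## 2 Preliminaries and Problem Formulation

**Partially Observable Markov Decision Processes.**

**Definition 1 (POMDP).** A POMDP $\mathcal M=(S,A,O,T,Z,b_0)$ has finite sets $S,A,O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $Z(s',a,o)$, and an initial belief $b_0\in B=\Delta(S)$.

Taking action $a$ at belief $b$ yields observation $o$ with probability $P(o\mid b,a)$. If this probability is positive, the posterior $b^{a,o}$ is a *successor* of $(b,a)$. We identify each state with the belief concentrated on it.

Let $\mathrm T\subseteq S$ be the target set, made absorbing. As usual, add an absorbing sink $\bot$ and an action $a_{\mathrm T}$ that sends every state to $\bot$. The reward $R(s,a)$ is $1$ if $s\in\mathrm T$ and $a=a_{\mathrm T}$, and $0$ otherwise. For $W:B\to\mathbb R$, put
$$Q_W(b,a)=\sum_s b(s)R(s,a)+\sum_o P(o\mid b,a)\,W(b^{a,o}).$$
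The optimal $k$-step rewards $V_k$ and the maximal reachability probability $V^*$ satisfy
$$V_0=0,\qquad V_{k+1}(b)=\max_a Q_{V_k}(b,a),\qquad V_k\uparrow V^*. \tag{1}$$
For the limit, note that reward is paid at most once, and only after $\mathrm T$ is reached. Conversely, a policy interrupted by $a_{\mathrm T}$ after $k$ steps earns its probability of reaching $\mathrm T$ within $k$ steps.

Write $Q^*=Q_{V^*}$. Taking limits in (1) gives $V^*(b)=\max_aQ^*(b,a)$. As a supremum of linear functions, $V^*$ is convex.

**Trial-based Value Iteration for Reachability.** HSVI-RP maintains a graph $G$ of beliefs and two bounds $V^L,V^U$. Write $Q^L=Q_{V^L}$, $Q^U=Q_{V^U}$ and $\operatorname{gap}=V^U-V^L$.

*Lower bound.* We have $V^L(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$. Initially $\Gamma$ holds the reward vectors of the blind plans, each repeating one action for a fixed positive number of steps. A *backup* at $b$ picks $a$ maximizing $Q^L(b,a)$. It also picks vectors $\alpha_o\in\Gamma$ that are best at $b^{a,o}$ (arbitrary for impossible $o$), and adds
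$$\alpha(s)=R(s,a)+\sum_{s',o}T(s,a,s')Z(s',a,o)\,\alpha_o(s'). \tag{2}$$
Thus $\alpha\cdot b=\max_aQ^L(b,a)$. Pruning pointwise dominated vectors leaves $V^L$ unchanged.

*Upper bound.* A set $\Upsilon$ stores points $(b_i,v_i)$, initially the states with their fully observable values. The bound $V^U(b)$ is the least $\sum_i\lambda_iv_i$ over convex decompositions $b=\sum_i\lambda_ib_i$. The sawtooth variant allows only one non-corner point per decomposition, and either variant may be used. A backup at $b$ adds the point $(b,\max_aQ^U(b,a))$.

Periodically, *exact value iteration* adds the points $(b,W(b))$ for $b\in G$. Here $W$ is the least nonnegative function that equals $V^U$ where no action has been tried, and elsewhere satisfies
$$W(b)=\max_a\begin{cases}Q_W(b,a)&\text{if $a$ has been tried at $b$,}\\ Q^U(b,a)&\text{otherwise.}\end{cases} \tag{3}$$
So $V^L$ never decreases and $V^U$ never increases. Since $V^U\le1$ and $V^U(\bot)=0$, we always have $Q^U\le 1$.

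*Trials.* Trial $n$ starts at $b_0$, whose gap at that moment is $g_n$. On *visiting* a belief $b$ after $t$ moves, the trial stops if
$$\operatorname{gap}(b)\le\kappa g_n\quad\text{or}\quad t>d_n, \tag{4}$$
where $0<\kappa<1$. Otherwise it *expands* $b$. Among the actions with $\max_{a'}Q^U(b,a')-Q^U(b,a)<\xi$, it picks $a$ maximizing
$$Q^U(b,a)+c_a\frac{\sqrt{N(b)}}{1+N(b,a)}. \tag{5}$$
It adds the successors of $(b,a)$ and their edges to $G$, and visits the successor maximizing
$$\mathrm{WEU}+c_zP(o\mid b,a)\frac{\sqrt{N(b,a)}}{1+N(b^{a,o})}. \tag{6}$$
Here $c_a,c_z>0$ are constants, $N(b)$ counts visits to $b$, and $N(b,a)$ counts earlier choices of $a$ at $b$. The term $\mathrm{WEU}$ is $\operatorname{gap}(b)-g_n$. All our results also hold if, as in HSVI2, it is evaluated at $b^{a,o}$ and weighted by $P(o\mid b,a)$.

A *loop rule* bars an observation whose successor has already been visited in the trial. It also bars an action whose observations are all barred. If no action remains, the trial resumes from a belief it has already expanded, or ends. When the trial ends, both bounds are backed up at each belief it expanded.

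The limit $d_n$ grows by a fixed increment whenever neither bound at $b_0$ has moved by $0.01$ over a fixed number of trials. Both bounds are monotone and bounded, so $d_n\to\infty$.

**Remark 1.** The published description leaves some details implicit. We value untried actions by $Q^U$ in (3), since omitting them would be unsound. We also retain old points of $\Upsilon$, and we update $N(b,a)$ after evaluating (6).

**Problem Definition.** The algorithm halts once $\operatorname{gap}(b_0)\le\epsilon$, in which case $V^L(b_0)$ is within $\epsilon$ of optimal by Lemma 2 below. Convergence therefore concerns infinite runs. Let $V_n^L,V_n^U$ be the bounds after trial $n$, and $V_\infty^L,V_\infty^U$ their pointwise limits.

**Problem 1.** For $\xi=1$, determine when an infinite run satisfies
$$\lim_{n\to\infty}\big[V^*(b_0)-V_n^L(b_0)\big]=0. \tag{7}$$

Theorem 1 of Ho et al. [2024] asserts (7) whenever there is an optimal belief-based policy with finite memory.

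## 3 From Visited to Expanded Beliefs

**Definition 2.** A belief is *blocked* in a run if it is visited infinitely often but expanded only finitely often.

The original proof proceeds as if no belief were blocked. Each half of (4) can block a belief that matters. The two examples below explain the form of our theorem, but its proof does not use them.

**A fixed gap threshold can prevent convergence.**

**Proposition 1.** For every $\kappa\in(0,1)$ there is a POMDP, with an optimal policy that meets only five beliefs, on which $V_n^L(b_0)\le V^*(b_0)-\kappa/16$ for all $n$. This holds for any depth limits and any tie-breaking. The run is infinite if $\epsilon<1/4$.

*Proof.* Take states $u,v,y,y',\top,\bot$, with target $\top$, and let $\eta=\kappa/4$. Observations reveal the state, except that $u$ and $v$ look alike. Besides $a_{\mathrm T}$, the actions are as follows.

| Action | Effect |
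|---|---|
| wait | swaps $u,v$ with probability $1/4$ and otherwise fixes them; sends $y'$ to $\top$ |
| guess-$u$ | sends $u$ to $\top$ and $v$ to $y$ |
| guess-$v$ | sends $v$ to $\top$ and $u$ to $y$ |
| open | sends $y$ to $y'$ with probability $\eta$ |

These actions fix $\top$, and all unlisted probability goes to $\bot$. Let $x_j$ be the belief on $\{u,v\}$ with $x_j(u)=\frac12+2^{-j-2}$, and let $b_0=x_0$. Waiting takes $x_j$ to $x_{j+1}$. The other reachable beliefs are $y,y',\top,\bot$. It is optimal to guess $u$ at once and, on failure, to open and then wait. Hence $V^*(b_0)=\frac34+\frac\eta4$.

First, $V^U(x_j)=1$ at all times. Only points supported on $\{u,v\}$ enter a decomposition of $x_j$, and the initial ones have value $1$. A backup at $x_j$ preserves this, since $Q^U(x_j,\text{wait})=1$. In (3), we have $W(x_j)\ge W(x_{j+1})$ if wait has been tried at $x_j$, and $W(x_j)\ge1$ otherwise. The first case occurs for only finitely many $j$, so $W(x_j)\ge1$ for all $j$.

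Second, every $\alpha\in\Gamma$ always satisfies
$$\alpha(y)=0,\qquad \alpha(u)+\alpha(v)\le1. \tag{8}$$
This holds initially. Reward vectors have entries in $[0,1]$ and vanish at $\bot$, so (2) preserves (8) for every action except open.

While (8) holds, $V^L(b_0)\le\frac34$, and so $g_n\ge\frac14$. Then $\operatorname{gap}(y)\le\eta\le\kappa g_n$, so $y$ is not expanded and $y'$ is not visited. The gap is zero at $\top$ and $\bot$, so backups occur only at the $x_j$. There, guess-$u$ has $Q^L\ge\frac12$ and open has $Q^L=0$. Thus no backup uses open, and (8) persists. Hence $V_n^L(b_0)\le\frac34$ for all $n$. ∎

**A limit on trial length can prevent convergence.**

**Proposition 2.** There are a POMDP with a finite-memory optimal policy, depth parameters and a fixed tie-breaking rule such that, for $\xi=1$ and every $\kappa\in[0,1)$, we have $V^*(b_0)=1$ and $V_n^L(b_0)=0$ for all $n$.

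*Proof.* In the previous model, delete the guesses and set $\eta=1$. Let wait send $u$ and $v$ to $y$ with probability $\frac12$, and otherwise act as before. Waiting until $y$ appears, opening, and waiting again reaches $\top$ almost surely. By Lemma 2, $V^U=1$ at $y$ and at every $x_j$. At $x_j$, all actions but wait have $Q^U=0$ and are excluded by $\xi=1$.

Start with $d_1=0$, and add $1$ after each trial without improvement. Break ties toward $y$ in (6) and toward wait in backups. We show by induction that trial $n$ visits exactly $x_0,\dots,x_{n-1},y$, and that all vectors in $\Gamma$ vanish on $u,v,y$.

The blind vectors vanish there. Assume the claim for the trials before $n$. Then $d_n=n-1$, and the gap is $1$ at $y$ and at every $x_j$. So the gap test does not fire, and $\mathrm{WEU}=0$.

For $j\le n-2$ we have $N(x_j,\text{wait})>0$ and $N(x_{j+1})=n-2-j<n-1=N(y)$. Hence (6) selects $x_{j+1}$. At $x_{n-1}$ both bonuses vanish, so the trial moves to $y$. It stops there because $t=n>d_n$. In each backup all actions have $Q^L=0$, so wait is used, and the new vector vanishes on $u,v,y$. ∎

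In this example, $y$ is one step from $b_0$ and is visited in every trial, yet it is never expanded.

## 4 Convergence of Heuristic Graph Search

The examples suggest replacing (4) by
$$\operatorname{gap}(b)\le\kappa_n g_n\quad\text{or}\quad \operatorname{depth}_G(b)>d_n, \tag{9}$$
where $\kappa_n\in[0,1)$ and $\operatorname{depth}_G(b)$ is the distance from $b_0$ to $b$ in the current graph. The original proof also classifies beliefs by their distance from $b_0$, and it ignores the gap test, which amounts to $\kappa_n=0$.

Nothing else in the algorithm changes. Trials remain finite, because finitely many beliefs lie within $d_n$ steps and the loop rule prevents repeated visits.

### Theoretical Analysis

One comparison principle yields both soundness and convergence.

**Lemma 1 (Comparison).** Let $W:B\to[0,\infty)$ and $X\subseteq B$. Suppose that every $b\in X$ and $a\in A$ satisfy at least one of the following:

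- (i) $W(b)\ge Q^*(b,a)$;
- (ii) $W(b)\ge Q_W(b,a)$, and all successors of $(b,a)$ lie in $X$.

Then $W\ge V^*$ on $X$.

**Lemma 2 (Soundness).** At all times, $0\le V^L\le V^*\le V^U$ on $B$.

**Theorem 1 (Asymptotic Convergence).** Let $\xi=1$, and consider an infinite run on any finite POMDP.

(a) Under either stopping test, (4) or (9),
$$0\le V^*(b_0)-V_\infty^L(b_0)\le\delta:=\sup_{b\text{ blocked}}\big[V^*(b)-V_\infty^L(b)\big],$$
where $\sup\emptyset=0$. In particular, (7) holds if no belief is blocked.

(b) Under (9) with $\kappa_n\to0$, for instance $\kappa_n=0$ or $\kappa_n=\kappa/n$, the limit (7) always holds.

(c) Under (9) with constant $\kappa_n=\kappa$,
$$V^*(b_0)-V_\infty^L(b_0)\le\frac{\kappa}{1-\kappa}\big[V_\infty^U(b_0)-V^*(b_0)\big].$$
In particular, (7) holds if the upper bound converges to $V^*(b_0)$.

The three proofs are in the Appendix. No optimal policy is assumed to exist, with or without finite memory.

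Neither change in (9) can be dropped from part (b). Proposition 1 applies to any constant $\kappa>0$ under either notion of depth, and Proposition 2 applies even when $\kappa=0$.

## 5 Conclusion

Convergence of HSVI-RP from below follows from a Bellman inequality on the beliefs visited infinitely often. The memory needed by optimal policies plays no role. The only obstruction is a belief that is visited forever but eventually never expanded, and a small change to the stopping test makes all such beliefs harmless.

## Appendix A: Proof of Lemma 1

We have $V_0=0\le W$. Suppose $V_k\le W$ on $X$, and let $b\in X$. Then $Q_{V_k}(b,a)$ is at most $Q^*(b,a)$ in case (i), and at most $Q_W(b,a)$ in case (ii). Either way it is at most $W(b)$. Maximizing over $a$ gives $V_{k+1}\le W$ on $X$. Now let $k\to\infty$ in (1). ∎

## Appendix B: Proof of Lemma 2

By (2), every vector in $\Gamma$ is the reward vector of a finite plan, so $0\le V^L\le V^*$.

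Since $V^*$ is convex, $V^U\ge V^*$ as long as every stored point satisfies $v_i\ge V^*(b_i)$. The initial points do, because an agent who sees the state can simulate one who does not. A backup stores $\max_aQ^U(b,a)\ge\max_aQ^*(b,a)=V^*(b)$. For exact value iteration, apply Lemma 1 to the function $W$ of (3) with $X=B$. Tried pairs $(b,a)$ satisfy (ii), and all other pairs satisfy (i). ∎

## Appendix C: Proof of Theorem 1

Let $X$ be the set of beliefs visited infinitely often. It contains $b_0$.

**Claim.** *If $b$ is expanded infinitely often and $Q^*(b,a)>0$, then every successor of $(b,a)$ lies in $X$.*

Rules (5) and (6) both maximize a score $h_j+c_j\sqrt M/(1+M_j)$ over finitely many options $j$. Here $h_j$ is bounded, $c_j>0$ is constant, and the counter $M_j$ grows whenever $j$ is chosen. Consider infinitely many such choices, with $M\to\infty$. Some option is chosen infinitely often, and its score divided by $\sqrt M$ tends to $0$. For an option with a bounded counter, that ratio has a positive limit. So an option that is available in all late choices cannot have a bounded counter.

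Suppose that a successor $b^{a,o}$ is not in $X$. After its last visit, the loop rule bars neither $a$ nor $o$ at $b$ in any later trial. The radius $\xi=1$ never excludes $a$, since $Q^U(b,a)\ge Q^*(b,a)>0$ and $Q^U\le1$. Applying the previous paragraph to (5) gives $N(b,a)\to\infty$. Applying it to (6) then gives $N(b^{a,o})\to\infty$, a contradiction. This proves the claim.

**(a)** Put $W=V_\infty^L+\delta$, and let $b\in X$ and $a\in A$. If $b$ is blocked, then $W(b)\ge V^*(b)$, so condition (i) of Lemma 1 holds. It also holds if $Q^*(b,a)=0$.

Otherwise, the claim puts all successors of $(b,a)$ in $X$. Moreover, infinitely many trials $n$ back up $b$, and each gives
$$V_n^L(b)\ge Q_{V_{n-1}^L}(b,a).$$
Taking limits and adding $\delta$ yields $W(b)\ge Q_W(b,a)$, so (ii) holds.

Lemma 1 now gives $V^*(b_0)\le V_\infty^L(b_0)+\delta$. Lemma 2 gives $V_\infty^L(b_0)\le V^*(b_0)$.

**(b) and (c)** Let $b$ be blocked. Its depth in $G$ never increases, while $d_n\to\infty$. So the gap test stops infinitely many trials $n$ at $b$. At each such stop, Lemma 2 gives
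$$V^*(b)-V_\infty^L(b)\le\operatorname{gap}(b)\le\kappa_ng_n.$$
Hence $\delta\le\limsup_n\kappa_ng_n$. Since $g_n\le1$, part (a) proves (b). For constant $\kappa$, it gives
$$V^*(b_0)-V_\infty^L(b_0)\le\kappa\big[V_\infty^U(b_0)-V_\infty^L(b_0)\big],$$
which rearranges to (c). ∎
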